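# A Short Proof of the Continuity of Optimizer Performance

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lockett's continuity theorem asserts that a performance criterion determined by finitely many steps of a stochastic optimizer is continuous in the fitness function and in the optimizer. This paper derives both kinds of continuity from one induction, consisting of a two-term identity and the bounded convergence theorem. The argument is valid on any measurable search domain. As printed, the theorem is false for unbounded scores, and a counterexample is given. Under exactly the printed hypotheses, the change in performance is shown to come only from the tails of the score. The theorem follows for all uniformly bounded scores and, more generally, under uniform integrability. For nonnegative scores that are fixed or converge in mean, this condition is also necessary.**

## I. Introduction and Motivation

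A small change to an optimizer or to its fitness function should have a small effect on a finite run. Lockett [6] formalized this principle within the framework of Lockett and Miikkulainen [7]. His main result appears as Theorems 5.1 and 5.3 of [6] for random variables, and as Theorems 5.4 and 5.8 for performance criteria. Its proof expands a product of $m$ transition probabilities into $2^m$ terms.

Shorter arguments are available from perturbation theory. Roberts and Rosenthal [8] compare two processes by sequential coupling on standard Borel spaces. Abate, Redig, and Tkachev [1] compare them on arbitrary spaces by a two-term splitting. Their bound requires the transitions to be close uniformly over all histories, which continuity in the fitness function does not provide. One can instead average the distance between transitions over the histories, as in the hybrid argument presented by Lin [5, Proposition 8.54]. That distance must first be proved measurable, and on the domains allowed in [6] it need not be.

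This paper applies the splitting of [1, Lemma 1] to an arbitrary bounded *sequence* of scores. Integrating out the last step turns one such sequence into another, so the induction closes without any bound on the distance between the processes. Varying the integrand together with the measure is a familiar device from the work of Langen [4] and Serfozo [9]. The role of uniform integrability for varying measures is also known [9, 3, 2]. None of these results is assumed below.

The printed theorem cannot be proved without qualification, because finite expectations do not suffice (Section III-C). Theorems 4.1 and 4.2 give the complete proof of the corrected statement and show that the correction is necessary.

## II. Review of Optimizer Analysis

This section recalls the definitions from [6, 7] that the proof uses.

### A. Formal Setting

The search domain $X$ is a Hausdorff space with its Borel σ-algebra, although Section IV uses only the measurable structure. Each power $X^k$ carries the product σ-algebra, and $X^0$ consists of the empty history.

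A *one-step optimizer* $\mathcal G$ assigns a probability measure $\mathcal G[t,f]$ on $X$ to each history $t\in\bigcup_k X^k$ and each fitness function, or *objective*, $f\in\mathbb R^X$. As is implicit in [6], the map $t\mapsto\mathcal G[t,f](A)$ is measurable for each measurable $A$. The optimizer is *trajectory-restricted* if $\mathcal G[t,f]$ depends on $f$ only through its values on $t$.

Probability measures are compared by $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. A measurable $g$ with $|g|\le c$ satisfies $\int g\,d\mu=-c+\int_{-c}^c\mu(g>s)\,ds$, and therefore

$$\left|\int g\,d\mu-\int g\,d\nu\right|\le 2c\,\|\mu-\nu\|.\tag{1}$$

### B. The Optimization Process

Write $K[t]=\mathcal G[t,f]$. The *optimization process* draws $Z_{k+1}$ from $K[Z_1^k]$, where $Z_1^k=(Z_1,\dots,Z_k)$. Its law is denoted by $\mathbb P$. For a function $g$ on $X^k$, $\mathbb E[g]$ abbreviates $\mathbb E[g(Z_1^k)]$.

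For a bounded measurable $g$ on $X^{k+1}$, define

$$(Kg)(t)=\int_X g(t,x)\,K[t](dx),\qquad t\in X^k.$$

Then $Kg$ is measurable and obeys the same bound as $g$. By the definition of the process,

$$\mathbb E[g]=\mathbb E[Kg].\tag{2}$$

The symbols $K_n$ and $\mathbb E_n$ refer in the same way to a sequence of perturbed processes.

### C. Continuity of One-Step Optimizers

The only assumption on the perturbation is the following.

**(C)** With $\mathbb P$-probability one, $\|K_n[Z_1^k]-K[Z_1^k]\|\to0$ as $n\to\infty$, for every $k\ge0$.

As in [6], this means that the convergence holds at all points of some measurable set of probability one. The condition covers both perturbations studied there.

1. Let $K_n[t]=\mathcal G[t,f_n]$ with $f_n\to f$ pointwise. If $\mathcal G$ is *almost surely continuous in objectives* at $f$, then (C) holds by definition. This is the form of continuity used in the proofs of [6].
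2. Let $K_n[t]=\mathcal G_n[t,f]$ with $\mathcal G_n\to\mathcal G$ in total variation. Then (C) holds, whether or not the convergence is uniform in $t$.

## III. Performance Criteria

This section defines performance, restates the claims of [6], and shows why they need an additional hypothesis.

### A. Definition of Performance

*Definition 1:* A *finitely determined performance criterion* is a function

$$\phi(\mathcal G,f)=\mathbb E[h(Z_1^m,f)]\in[0,\infty],$$

where $m<\infty$ and the *kernel* $h(\cdot,f):X^m\to[0,\infty)$ is measurable.

For the standard examples, let $f$ be measurable and bounded below, and write $e_f=f-\inf f$. Put $\tau_\epsilon=\min\{k:e_f(Z_k)\le\epsilon\}$.

- The truncated hitting time $\psi_\epsilon^m$ has kernel $\tau_\epsilon\wedge m$.
- The success probability $\sigma_\epsilon^m$ has kernel $1_{\{\tau_\epsilon<m\}}$.
- The average error $\phi_w$ has kernel $\sum_{k\le m}w_k\min_{j\le k}e_f(Z_j)$, with $w_k\ge0$.
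- The final error $\zeta_T$ has kernel $\min_{j\le T_f}e_f(Z_j)$, for a stopping time $1\le T_f\le m$.

### B. The Continuity Claims

The four statements in [6] correspond to the following choices.

| Statement in [6] | $K_n[t]$ | Scores on $X^m$ |
|---|---|---|
| Theorem 5.1 | $\mathcal G[t,f_n]$ | $g_n=g$ |
| Theorem 5.3 | $\mathcal G_n[t,f]$ | $g_n=g$ |
| Theorem 5.4 | $\mathcal G[t,f_n]$ | $g_n=h(\cdot,f_n)$, $g=h(\cdot,f)$ |
| Theorem 5.8 | $\mathcal G_n[t,f]$ | $g_n=g=h(\cdot,f)$ |

After discarding finitely many $n$, the hypotheses of each statement give (C) and the following condition.

**(H)** The expectations $\mathbb E|g|$, $\mathbb E|g_n|$, and $\mathbb E_n|g_n|$ are finite, and $\mathbb E[g_n]\to\mathbb E[g]$.

Each statement concludes that $\mathbb E_n[g_n]\to\mathbb E[g]$.

### C. Failure for Unbounded Scores

*Proposition 3.1:* All four statements fail for the score $z_2$ on the discrete space $X=\{0,1,2,\dots\}$.

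*Proof:* For $s\in[0,1]$, define a probability measure $\nu_s$ by

$$\nu_s\{0\}=1-s,\qquad \nu_s\{k\}=s^2(1-s)^{k-1}\quad(k\ge1).$$

Its point masses are continuous in $s$, so $\nu_s$ is continuous in total variation by Scheffé's lemma. Its mean is $1$ for $s>0$ and $0$ for $s=0$. Take $h(z,u)=z_2$ for every objective $u$.

For objectives, let $\mathcal G[\emptyset,u]=\delta_0$, and let $\mathcal G[t,u]=\nu_{|u(t_1)|\wedge1}$ for nonempty $t$. This optimizer is trajectory-restricted and continuous everywhere. Take $f(x)=x$ and $f_n=f+1/n$. Then $f_n\to f$ uniformly, but $\phi(\mathcal G,f_n)=1$ and $\phi(\mathcal G,f)=0$.

For optimizers, take $\mathcal G_n\equiv\nu_{1/n}$ and $\mathcal G\equiv\nu_0$. Their distance is $1/n$, but $\phi(\mathcal G_n,f)=1$ and $\phi(\mathcal G,f)=0$. ∎

Definition 3 of [6] writes the range of $\phi$ as $[0,\infty)$, although infinite values occur in its examples. If finiteness is demanded for *every* optimizer, then each $h(\cdot,f)$ is bounded. Otherwise, an optimizer that follows a path of score at least $2^j$ with probability $2^{-j}$, for each $j\ge1$, would have infinite performance.

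On that reading, Theorem 5.8 of [6] is true as printed and follows from Theorem 4.1 below. The other three statements remain false. For Theorem 5.4, replace the kernel above by $z_2\wedge|u(0)|^{-1}$ when $u(0)\ne0$, and by $0$ otherwise. Then $\phi(\mathcal G,f_n)=1-(1-1/n)^n\not\to0$.

## IV. Continuity of Performance

The first subsection contains the whole proof. The other two specialize it to objectives and optimizers.

### A. Continuity of the Optimization Process

*Theorem 4.1:* Assume (C). For every $m\ge0$, every $c>0$, and every sequence of measurable functions $g_n:X^m\to[-c,c]$,

$$\mathbb E_n[g_n]-\mathbb E[g_n]\to0.$$

*Proof:* Use induction on $m$. For $m=0$, each $g_n$ is a constant and the difference is zero. For $g_n$ on $X^{m+1}$, Equation 2 gives

$$\mathbb E_n[g_n]-\mathbb E[g_n]=\big(\mathbb E_n[K_ng_n]-\mathbb E[K_ng_n]\big)+\mathbb E[K_ng_n-Kg_n].\tag{3}$$

The first term tends to zero by the induction hypothesis, applied to the functions $K_ng_n:X^m\to[-c,c]$. In the second term, the integrand is bounded by $2c$ and tends to zero $\mathbb P$-almost surely by Equation 1 and (C). Bounded convergence completes the proof. ∎

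Since (H) includes $\mathbb E[g_n]\to\mathbb E[g]$, this proves all four statements for uniformly bounded scores. To treat arbitrary scores, let $r_c(y)=\operatorname{sign}(y)\,(|y|-c)^+$ be the part of $y$ that lies beyond $[-c,c]$.

*Theorem 4.2:* Assume (C) and (H). For every $c>0$, as $n\to\infty$,

$$\mathbb E_n[g_n]-\mathbb E[g]=\mathbb E_n[r_c(g_n)]-\mathbb E[r_c(g_n)]+o(1).\tag{4}$$

Consequently, $\mathbb E_n[g_n]\to\mathbb E[g]$ under the uniform integrability condition

$$\lim_{c\to\infty}\limsup_{n\to\infty}\Big(\mathbb E_n[(|g_n|-c)^+]+\mathbb E[(|g_n|-c)^+]\Big)=0.\tag{U}$$

If $g_n\ge0$ and $\mathbb E|g_n-g|\to0$, then (U) is also necessary.

*Proof:* Apply Theorem 4.1 to $g_n-r_c(g_n)$, which takes values in $[-c,c]$, and use $\mathbb E[g_n]\to\mathbb E[g]$. This gives Equation 4. Sufficiency of (U) follows by letting $n\to\infty$ and then $c\to\infty$.

For necessity, $\mathbb E|g_n-g|\to0$ implies $\mathbb E[(g_n-c)^+]\to\mathbb E[(g-c)^+]$. If $\mathbb E_n[g_n]\to\mathbb E[g]$, then Equation 4 shows that $\mathbb E_n[(g_n-c)^+]$ has the same limit. This limit vanishes as $c\to\infty$ because $g$ is integrable. ∎

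Equation 4 needs only the printed hypotheses. It therefore also covers signed scores and scores for which only the means converge, where the tails may cancel without (U).

### B. Performance Continuity in Objectives

*Theorem 4.3:* Let $\mathcal G$ be almost surely continuous in objectives at $f$, and let $f_n\to f$ pointwise. Let $\phi$ be finitely determined, with $\phi(\mathcal G,f)$ and all $\phi(\mathcal G,f_n)$ finite. Put $g_n=h(\cdot,f_n)$ and $g=h(\cdot,f)$, and suppose $\mathbb E[g_n]\to\mathbb E[g]$. Then (U) implies $\phi(\mathcal G,f_n)\to\phi(\mathcal G,f)$. The converse holds if $\mathbb E|g_n-g|\to0$.

*Proof:* Apply Theorem 4.2 with $K_n[t]=\mathcal G[t,f_n]$. ∎

The convergence in mean required for the converse is already used in the original proof [6, Equation 19]. The next corollary checks (U) for the standard criteria.

*Corollary 4.4:* Let $\mathcal G$ be almost surely continuous in objectives at $f$. Let $f_n\to f$ uniformly, with all these functions measurable and bounded below. Then $\phi(\mathcal G,f_n)\to\phi(\mathcal G,f)$ in each of the following cases.

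1. The criterion is $\psi_\epsilon^m$ or $\sigma_\epsilon^m$, and $\mathbb P(e_f(Z_k)=\epsilon)=0$ for $k\le m$.
2. The criterion is $\phi_w$ or $\zeta_T$, the optimizer is trajectory-restricted, and $\mathbb E[e_f(Z_1)]<\infty$. For $\zeta_T$, assume also that $T_{f_n}=T_f$ $\mathbb P$-almost surely for large $n$.

*Proof:* Uniform convergence gives $\eta_n=\sup|e_{f_n}-e_f|\to0$.

In the first case, almost surely, $e_{f_n}(Z_k)$ is eventually on the same side of $\epsilon$ as $e_f(Z_k)$ for all $k\le m$. Thus $g_n\to g$ almost surely. Since $0\le g_n\le m$, both (H) and (U) hold.

In the second case, let $W=\sum_k w_k$ for $\phi_w$ and $W=1$ for $\zeta_T$. For large $n$, $|g_n-g|\le W\eta_n$ holds $\mathbb P$-almost surely, and $0\le g_n\le W(e_f(Z_1)+1)$ holds everywhere. The law of $Z_1$ does not depend on the objective, because $\mathcal G$ is trajectory-restricted. The upper bound therefore has the same integrable law in every process, which gives (H) and (U).

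Theorem 4.2 applies in both cases. ∎

The first case recovers Corollary 5.7 of [6]. The second recovers Corollaries 5.5 and 5.6 under the added assumptions of trajectory restriction and integrable initial error.

### C. Continuity in Optimizers

*Theorem 4.5:* Let $\mathcal G_n\to\mathcal G$ in total variation. Let $\phi$ be finitely determined, with $\phi(\mathcal G,f)$ and all $\phi(\mathcal G_n,f)$ finite. Then $\phi(\mathcal G_n,f)\to\phi(\mathcal G,f)$ if and only if

$$\lim_{c\to\infty}\limsup_{n\to\infty}\mathbb E_n[(h(Z_1^m,f)-c)^+]=0.\tag{5}$$

*Proof:* Apply Theorem 4.2 with $K_n[t]=\mathcal G_n[t,f]$ and $g_n=g=h(\cdot,f)$. The second term of (U) vanishes in the limit because $g$ is integrable. ∎

The principal application in [6] concerns mixtures of two optimizers. It survives the correction.

*Corollary 4.6:* Let $\mathcal G_\alpha=\alpha\mathcal G'+(1-\alpha)\mathcal G''$, and let $\phi$ be finitely determined. If $\phi(\mathcal G_\beta,f)<\infty$ for some $\beta\in(0,1)$, then $\alpha\mapsto\phi(\mathcal G_\alpha,f)$ is finite and continuous on $[0,1]$.

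*Proof:* With $M=1/\min(\beta,1-\beta)$, one has $\mathcal G_\alpha[t,f]\le M\mathcal G_\beta[t,f]$ for all $\alpha$ and $t$. Hence the expectation of a nonnegative function of $Z_1^m$ under $\mathcal G_\alpha$ is at most $M^m$ times its expectation under $\mathcal G_\beta$. Applying this to $h$ gives finiteness. Applying it to $(h-c)^+$ gives Equation 5 along any sequence $\alpha_n\to\alpha$. ∎

## V. Discussion

When the scores are bounded and the transitions converge uniformly over histories, the argument of [1] is as short as Theorem 4.1 and also gives a rate. It does not reach continuity in objectives. For example, on $X=\mathbb R$, let the second point be normal with mean $f(t_1)$ and variance one, and take $f_n(x)=x/n$ and $f=0$. Condition (C) holds, but $\sup_t\|K_n[t]-K[t]\|=1$ for every $n$.

Under (C) alone, the standard route to the bounded case has four steps:

1. Prove that $d_n(t)=\|K_n[t]-K[t]\|$ is measurable.
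2. Bound the distance between the laws of $Z_1^m$ by $\sum_{k<m}\mathbb E[d_n(Z_1^k)]$, using hybrids, a coupling, or an induction.
3. Apply bounded convergence.
4. Pass from the distance between the laws back to expectations.

Theorem 4.1 removes the first step and the intermediate bound on the laws. The only function of the history that must tend to zero under an integral is $K_ng_n-Kg_n$, which is automatically measurable.

The first step can actually fail on a Hausdorff domain. Consider the classical split interval $X=[0,1]\times\{0,1\}$ with the lexicographic order topology. For an open set $O$, let $V$ be the interior of $\{s:(s,0),(s,1)\in O\}$. If $(s,i)\in O$ and $0<s<1$, then $s$ lies in $V$ or is an endpoint of a component of $V$. Thus $O$ differs from $V\times\{0,1\}$ by a countable set.

It follows that every Borel subset of $X$ differs by a countable set from some $B\times\{0,1\}$ with $B$ Borel. In particular, every self-map of $X$ that preserves the first coordinate is measurable. For a non-Borel set $S\subset[0,1]$, the transitions $(s,i)\mapsto\delta_{(s,0)}$ and $(s,i)\mapsto\delta_{(s,1_S(s))}$ are therefore measurable, while their distance $1_S(s)$ is not. In the generality of [6], the standard route needs a further device, such as a reduction to countably generated σ-algebras. Equation 3 needs none.

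## VI. Conclusion

Continuity of finitely determined performance, in objectives and in optimizers, follows from one induction once the score is allowed to vary along the sequence. Truncation extends the argument to unbounded scores and identifies the hypothesis missing from the printed theorem, namely uniform integrability. For nonnegative scores that are fixed or converge in mean, no weaker hypothesis suffices.
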